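# Why Can CFLOBDDs Be Exponentially Smaller than TIDDs with the Same Variable Ordering?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Context-Free-Language Ordered Binary Decision Diagrams (CFLOBDDs) and Tree-automata Inspired Decision Diagrams (TIDDs) both represent a Boolean function by recursively halving its input. Sistla, Chaudhuri, and Reps separated them using the function that tests whether the anti-diagonal of an $n\times n$ Boolean matrix is zero. When $n$ is a power of 2 and both diagrams use the row-major ordering, the CFLOBDD has size $O(n)$ and the TIDD has size $\Omega(2^n)$. We give a short proof of their theorem directly from the definitions. One recursive rule generates the whole CFLOBDD, which has at most $3n+2\log_2 n-2$ groupings. The TIDD has at least $2^n$ states because every bit of a row can be recovered from the state that the row reaches.

**Keywords:** decision diagram, tree automaton, succinctness

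## 1 Introduction

Binary Decision Diagrams (BDDs) [2] compress a Boolean function by sharing its repeated subfunctions. CFLOBDDs [6] obtain further sharing from a form of procedure call. A procedure reads the first half of its input, and uses the outcome to choose which procedure reads the second half.

Sistla, Chaudhuri, and Reps [7] asked whether this left-to-right dependence, the *linear structure* of CFLOBDDs, contributes to their succinctness. They defined TIDDs, which process the two halves independently with one bottom-up tree automaton. Their main theorem [7, §5.3] exhibits a function $h_n$ and a variable ordering for which the CFLOBDD has size $O(n)$ and the TIDD has size $\Omega(2^n)$.

Theirs is the only earlier proof that we know of. Its upper bound builds a family of single-bit tests by cases, analyzes their sizes, and then adds a second family of groupings to conjoin the tests. Its lower bound relies on a correspondence between the two data structures [7, §3.3]: the states at a level of a TIDD are the classes of the common refinement of the partitions induced by the CFLOBDD's groupings at that level. The refinement is then computed one partition at a time.

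We prove the same theorem, for the same function and ordering, with two simplifications.

- **One construction replaces the two families.** We index groupings by words, called *masks*, that mark the positions to be tested. The same rule applies at every level, and the size bound is a count of words.
- **The lower bound is a single substitution.** It uses no partitions, no minimality or canonicity theorem, and no fact about CFLOBDDs.

*Organization.* §2 defines the two data structures. §3 states and proves the separation. §4 describes related work and the origins of the ideas, and §5 concludes.

## 2 Background and Overview

Once the variable ordering is fixed, an assignment to $2^k$ variables is a word in $\{0,1\}^{2^k}$. Whenever we split a word as $uv$ or $ab$, the two parts have equal length.

### 2.1 CFLOBDDs

The following is [6, Defns. 3.1 and 4.1] in compact notation. We identify a grouping with the proto-CFLOBDD that it heads.

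**Definition 1.** A *grouping* $G$ at level $k$ has exits $1,\dots,e$, and sends each word $w$ of length $2^k$ to an exit $G(w)$.

There are two groupings at level 0. The *don't-care* grouping has one exit. The *fork* grouping sends 0 to exit 1 and 1 to exit 2.

A grouping at level $k\ge1$ has the form
$$G=\langle A;\ (B_1,r_1),\dots,(B_p,r_p)\rangle .$$
Its *A-connection* $A$ and its *B-connections* $B_j$ are groupings at level $k-1$. The grouping $A$ has $p$ exits, which return in order to the $p$ middle vertices of $G$. The *return tuple* $r_j$ lists an exit of $G$ for each exit of $B_j$. Evaluation is given by
$$G(uv)=r_j[B_j(v)],\qquad\text{where } j=A(u).$$
The following *structural invariants* must hold:

1. No return tuple repeats an entry.
2. In the concatenation $r_1\cdots r_p$, the exits of $G$ first appear in the order $1,\dots,e$.
3. The pairs $(B_j,r_j)$ are distinct.

A *CFLOBDD* is a grouping whose exits are labeled with distinct output values. Equal groupings are stored only once. The *size* is the total number of vertices (entry, middle, and exit) and edges in the stored groupings.

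### 2.2 TIDDs

**Definition 2** [7, §3.1]. A *TIDD* over $2^k$ variables has state sets $Q_0,\dots,Q_k$, a state $q(c)\in Q_0$ for each bit $c$, transition functions $\delta:Q_i\times Q_i\to Q_{i+1}$ for $i<k$, and a value function $\mathcal V$ on $Q_k$. The state reached by a longer word is defined by
$$q(uv)=\delta\bigl(q(u),q(v)\bigr),\tag{1}$$
and the output on an assignment $w$ is $\mathcal V(q(w))$. The *size* is the number of states and transitions.

The definition in [7] also imposes conditions that make the representation unique. Our lower bound holds with or without them.

The proof exploits one difference between these definitions. A CFLOBDD may call a different grouping for each row of a matrix, whereas a TIDD applies the same map $q$ to every row.

## 3 Exponential Separation between CFLOBDDs and TIDDs

**Definition 3** [7, §5.3]. The function $h_n:\{0,1\}^{n^2}\to\{0,1\}$ is
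$$h_n(x_0,\dots,x_{n^2-1})=\bigwedge_{i=0}^{n-1}\neg\,x_{in+(n-1-i)} .$$
Viewing the input as an $n\times n$ matrix in row-major order, $h_n$ tests whether the anti-diagonal is zero.

**Theorem 1** (Exponential separation [7]). *Let $n=2^l$ with $l\ge1$, and fix the variable ordering $x_0,\dots,x_{n^2-1}$. Then $h_n$ has a CFLOBDD of size $O(n)$, while every TIDD for $h_n$ has at least $2^n$ states, and hence size $\Omega(2^n)$.*

**Proof.**

*CFLOBDD Claim.* A *mask* is a binary word whose length is a power of 2. A word *meets* a mask of the same length if both have a 1 in some common position.

We define a grouping $G_m$ for every mask $m$. Let $G_0$ be the don't-care grouping and $G_1$ the fork grouping. For a longer mask $ab$, let $z$ be the zero word of length $|b|$, and put
$$G_{ab}=\bigl\langle\, G_a;\ (G_b,\mathrm{id}),\ \underbrace{(G_z,[2])}_{\text{only if } a\ne z}\,\bigr\rangle, \tag{2}$$
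where $\mathrm{id}$ is the identity tuple on the exits of $G_b$. We show by induction on $|m|$ that

> $G_m$ is a valid grouping, with one exit if $m$ is zero and two otherwise, and $G_m(w)=2$ exactly when $w$ meets $m$.

This holds for $G_0$ and $G_1$. In (2), there is one B-connection for each exit of $G_a$. The return tuples are $[1]$ (if $b=z$) or $[1,2]$ (if $b\ne z$), followed by $[2]$ if $a\ne z$. Hence invariants 1–3 hold, and the number of exits is as stated. On input $uv$, the exit is 2 if $u$ meets $a$, and is $G_b(v)$ otherwise. So it is 2 exactly when $uv$ meets $ab$, which completes the induction.

Let $\mu$ be the mask of length $n^2$ that marks the anti-diagonal. Then $G_\mu$, with value 1 at exit 1 and value 0 at exit 2, is a CFLOBDD for $h_n$.

By (2), every mask used in $G_\mu$ is zero or is obtained from $\mu$ by repeated halving. A piece of length at most $n$ lies within one row, so it contains at most one 1. Every mask used is therefore among

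- the $1+2+\dots+n/2=n-1$ pieces of $\mu$ longer than a row, including $\mu$ itself;
- the $1+2+\dots+n=2n-1$ words of lengths $1,2,4,\dots,n$ with exactly one 1;
- the $2l$ zero words of lengths $1,2,4,\dots,n^2/2$.

Thus there are at most $3n+2l-2$ groupings. Each has at most three connections and two exits, so the size is $O(n)$.

*TIDD Claim.* Consider any TIDD for $h_n$. By (1), its output on a matrix depends only on the sequence of states reached by the $n$ rows. Suppose that two rows $u,v\in\{0,1\}^n$ satisfy $q(u)=q(v)$. For any column $j\in\{0,\dots,n-1\}$, replace row $n-1-j$ of the zero matrix by $u$ or by $v$. The TIDD gives these two matrices the same output, and their values under $h_n$ are $\neg u_j$ and $\neg v_j$. Hence $u_j=v_j$ for every $j$. So $q$ is injective on $\{0,1\}^n$, and $|Q_l|\ge2^n$. ∎

**Example 1.** For $n=4$, rule (2) produces $14=3\cdot4+2\cdot2-2$ groupings, with the following masks.

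| Level | Masks |
|---|---|
| 4 | 0001001001001000 |
| 3 | 00010010, 01001000, 00000000 |
| 2 | 0001, 0010, 0100, 1000, 0000 |
| 1 | 01, 10, 00 |
| 0 | 1, 0 |

*Discussion.* The experiments in [7, §6] measure a TIDD differently: states are not stored, and identical lists in a transition table are counted once. The lower bound holds for that measure too, because a single row of the table for $\delta:Q_l\times Q_l\to Q_{l+1}$ has at least $2^n$ entries. (The proof in [7] reports $2^{n+1}$ states at level $l$. This is a harmless miscount, since there are only $2^n$ words of length $n$.)

The restriction on the variable ordering cannot be dropped for $h_n$. If the $n$ anti-diagonal variables come first, then two states per level suffice. Up to level $l$, the state records whether the word contains a 1. Above level $l$, each transition copies its left argument. The output is 1 exactly when no 1 has been recorded, and this TIDD has size $O(\log n)$.

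## 4 Related Work

The closest work is that of Sistla, Chaudhuri, and Reps [7]. The function $h_n$ and Theorem 1 are theirs, as is the explanation that a TIDD grows because one set of states must serve all the rows. Since CFLOBDDs are canonical [6, Thm. 4.3], $G_\mu$ is necessarily the diagram that they describe. For masks with at most one 1, the groupings $G_m$ are the no-distinction and projection proto-CFLOBDDs of [6, §7]. Our contribution is the shorter derivation of both bounds.

The substitution in the TIDD Claim is the elementary direction of the Myhill–Nerode theorem for trees [4, §1.5]: subtrees that some context distinguishes must reach different states. Alur [1] had earlier shown that nested-word automata can be exponentially more succinct than tree automata. Capelli et al. [3, §5] use a substitution argument to bound the size of Tree Decision Diagrams. They also represent a clause with two nodes per tree position [3, §6], by an induction similar to (2). Their diagrams have a separate set of nodes at each position, so the lower bound of Theorem 1 does not apply to them.

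Counting the distinct aligned pieces of a word is a familiar way to bound the size of a BDD, with the truth table as the word; see, for example, Kieffer, Flajolet, and Yang [5]. We apply that count to the mask. Zhi and Reps [8] count groupings level by level to show that a CFLOBDD is at most cubic in the size of the quasi-reduced BDD with the same ordering. That bound does not give $O(n)$ here, because a quasi-reduced BDD for $h_n$ has at least $n^2$ nodes.

## 5 Conclusion

Under the row-major ordering, the separation of [7] comes from two properties of the anti-diagonal. Each *row* contains only one tested position, so halving the mask yields $O(n)$ distinct pieces, and the CFLOBDD is small. Each *column* contains a tested position, so a TIDD state that summarizes a row must retain all $n$ of its bits.
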